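# An elementary proof of the oracle inequality for linear functionals of a Lévy measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Kappus has given an oracle inequality for adaptive kernel estimators of linear functionals of $\mu(dx)=x\nu(dx)$, based on low frequency observations of a driftless Lévy process with finite variation and a two-sided exponential moment. Her proof uses Talagrand's inequality and a bound on the empirical characteristic function that is uniform on the real line. We give a short proof in which both are replaced by Hoeffding's inequality at a single frequency. It applies to all positive values of the penalty and threshold constants. Like the original proof, it uses a comparison between correction terms, which holds if the modulus of the Fourier transform of the kernel is nonincreasing away from zero. An example shows that the inequality is false for unrestricted kernels. For these we prove it with an envelope of the penalty.

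## 1 Introduction

When a Lévy process is sampled at a fixed time step, its jumps cannot be read off from the data. The jump measure then has to be recovered from the characteristic function $\varphi$ of the increments, and the resulting estimators carry an estimate of $\varphi$ in the denominator (see [15, 3]). Their variance depends on the unknown decay of $\varphi$, so a data driven bandwidth requires a random penalty. The same difficulty arises in deconvolution with unknown error distribution. We refer to [14, 4, 12] and, for linear functionals under multiplicative noise, to [9].

For linear functionals of the jump measure, a selection rule and an oracle inequality were given by Kappus [10, Theorem 3.3]. A variant with a different penalty appears in [11, Theorem 4.3]. Both proofs control the estimated denominator at all frequencies simultaneously. In [10], the weighted empirical process bound of [15, Theorem 4.1] is combined with Talagrand's inequality. This gives a uniform version of Neumann's lemma [14] and a separate favourable event for each pair of bandwidths.

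We prove the theorem of [10] without these tools. The estimation error is an integral over frequencies. It is therefore enough that the frequencies at which $\varphi$ is badly estimated form a set of small Lebesgue measure, and this follows from Hoeffding's inequality and Fubini's theorem. No other probabilistic result is quoted. The lower bounds on the tuning constants imposed in [10] are not needed.

One qualification is necessary. In [10, (5.45)], a comparison between two correction terms is treated as a consequence of the definitions. It is in fact a restriction, and without it the stated inequality can fail by a power of the sample size. We prove the inequality whenever the comparison holds up to a constant, and we prove a version with an enlarged penalty for every kernel. As in [11], the exponential moment is that of $|X_1|$.

Several ingredients come from earlier work. The procedure is that of [10]. So are the splitting of the error into a numerator and a denominator part, the variance bound, and the treatment of the numerator by conditioning and truncation. The final deterministic step is the usual one for rules of this kind, see [13, 2, 6, 8]. Pointwise Hoeffding bounds have been used in [5, 1] for estimators that threshold the empirical characteristic function. Our contribution is to show that such bounds also suffice for the random penalty of [10].

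Section 2 describes the model. Section 3 contains the selection rule and the results, and Section 4 the proofs. The proof of the oracle inequality occupies Sections 4.1–4.4.

## 2 Estimation of linear functionals in the Lévy model

### 2.1 Model and assumptions

Let $X$ be a real Lévy process with Lévy measure $\nu$, observed at times $1,\dots,2n$, where $n\ge3$. The increments $Z_j=X_j-X_{j-1}$ are independent copies of $X_1$.

**2.1 Assumptions.**

(A) $X$ is a pure jump process without drift, and $\int(|x|+x^2)\,\nu(dx)<\infty$.

(F) Either $f\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$, or $f=\delta_y$ with $y\neq0$ and $\mu(dx)=x\nu(dx)$ has a continuous density near $y$.

The target is $\theta=\langle f,\mu\rangle$. We write $\mathcal Fh(u)=\int e^{iux}h(x)\,dx$. The characteristic function of $X_1$ is $\varphi=e^\Psi$ with $\Psi(u)=\int(e^{iux}-1)\,\nu(dx)$, so that
$$\varphi'/\varphi=\Psi'=i\,\mathcal F\mu .$$
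Put
$$C_1=c_0\big(\|\Psi''\|_1+2\|\Psi'\|_2^2\big)\le\infty,\qquad C_2=c_0\big(\|\Psi''\|_\infty+2\|\Psi'\|_\infty^2\big)<\infty .$$
In [10], $c_0$ is a universal constant. Here it may be any fixed positive number. The procedure uses two numbers $\bar C_1\in(0,\infty]$ and $\bar C_2\in(0,\infty)$ with $C_1\le\bar C_1$ and $C_2\le\bar C_2$. We abbreviate
$$V(h)^2=\bar C_1\|h\|_2^2\wedge\bar C_2\|h\|_1^2,$$
where the first entry is omitted if $\bar C_1=\infty$.

### 2.2 The kernel estimators

By a kernel we mean a continuous function $K$ whose Fourier transform is bounded and continuous at zero, with $\mathcal FK(0)=1$, and for which the functions
$$g_m(u)=\frac1{2\pi}\,\mathcal Ff(-u)\,\mathcal FK(u/m),\qquad m\ge1,$$
are integrable. Set $g_0=0$. By (F), $G:=\sup_m\|g_m\|_\infty$ is finite.

The two halves of the sample give the independent estimators
$$\hat\varphi_n(u)=\frac1n\sum_{j=1}^ne^{iuZ_j},\qquad \widehat{\varphi'_n}(u)=\frac1n\sum_{j=n+1}^{2n}iZ_je^{iuZ_j}.$$

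**2.2 Definition.** For $\kappa>0$ and $\delta\ge0$, let
$$w(u)=(\log(e+|u|))^{-1/2-\delta},\qquad \varepsilon(u)=\frac{\sqrt{\log n}}{\sqrt n\,w(u)} .$$
Let $\check\varphi_n(u)=\hat\varphi_n(u)$ if $|\hat\varphi_n(u)|\ge\kappa\varepsilon(u)$, and $\check\varphi_n(u)=\kappa\varepsilon(u)$ otherwise. For $m\ge0$, put
$$\hat\theta_m=\int g_m\,\frac{\widehat{\varphi'_n}}{i\check\varphi_n}\,du,\qquad \theta_m=\int g_m\,\mathcal F\mu\,du .$$

For $m\ge1$, $\theta_m$ is the smoothed functional $\langle f,K_{1/m}*\mu\rangle$, written in the Fourier domain. The definition gives
$$|\check\varphi_n|=|\hat\varphi_n|\vee\kappa\varepsilon\ge\kappa n^{-1/2},\qquad|\check\varphi_n-\hat\varphi_n|\le2\kappa\varepsilon.\tag{2.1}$$

## 3 Adaptive estimation

### 3.1 The selection rule

**3.1 Definition.** Let $\rho>0$. For a bounded integrable function $g$ and $d\ge1$, set
$$\sigma^2=2\log n\;V\Big(\frac g{w\varphi}\Big)^2,\qquad x=\frac{\log n}{\sqrt n}\,\Big\|\frac g{w\varphi}\Big\|_1,\qquad s^2=\sigma^2+x^2,$$
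$$L=1\vee\log(nx^2d^2),\qquad \ell=1\vee\log(s^2d^2),\qquad\lambda=L(\ell+\log L),$$
and $H^2[g,d]=\rho\lambda^2s^2/n$. For $0\le m<k$, let
$$H^2(m,k)=H^2[g_k-g_m,\,k-m],\qquad H^2(m,m)=0,\qquad \operatorname{pen}(k)=H^2(0,k).$$
A tilde on any of these quantities indicates that $\varphi$ is replaced by $\check\varphi_n$.

The quantities with a tilde are finite and depend only on $Z_1,\dots,Z_n$. Let $\mathcal M=\{1,\dots,m_n\}$, and let $\hat m$ be a minimizer over $\mathcal M$ of
$$\Gamma(m)=\max_{k\in\mathcal M,\,k\ge m}\Big\{|\hat\theta_k-\hat\theta_m|^2-\tilde H^2(m,k)\Big\}+\widetilde{\operatorname{pen}}(m).\tag{3.1}$$

This is the rule of [10, (3.4)], with two conventions made explicit.

First, the maximum includes $k=m$, so it is nonnegative. The display in [10] has $k>m$, which leaves it empty at $m=m_n$. The proof there also writes $k\ge m$ and relies on nonnegativity.

Second, the logarithms in $L$ and $\ell$ are truncated at one, since $\log L$ could otherwise be undefined. Section 4.5 shows that the untruncated formula may be used instead wherever it makes sense.

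### 3.2 The idea of the proof

Consider the random set of frequencies
$$B=\{u\in\mathbb R:\ |\hat\varphi_n(u)-\varphi(u)|>6\,\varepsilon(u)\}.\tag{3.2}$$
Outside $B$, the error caused by the denominator is at most a constant times $\tilde s/\sqrt n$. If $\tilde s$ is large, the weight $\tilde\lambda$ exceeds this constant and the correction term absorbs the error. Otherwise the error is of parametric order.

On $B$, the crude bound (2.1) costs a multiple of $\sqrt n\,|B|$, where $|B|$ is the Lebesgue measure of $B$. This bound is the same for all bandwidths. The denominator therefore needs no union bound, either over frequencies or over bandwidths.

### 3.3 The oracle bound

The comparison used in [10, (5.45)] is the case $A=1$ of the following condition.

(M) There is a constant $A\ge1$ such that $\tilde H^2(j,m)\le A\,\widetilde{\operatorname{pen}}(m)$ for all $j<m$ in $\mathcal M$.

We shall see that (M) holds, with $A$ depending only on $c_K$, if
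$$|\mathcal FK(tu)|\le c_K|\mathcal FK(u)|\qquad\text{for all }t\ge1,\ u\in\mathbb R.\tag{3.3}$$
Examples are the sinc, Fejér, de la Vallée Poussin and Gaussian kernels. For general kernels we use
$$\operatorname{pen}^*(m)=H^2[g_m^*,m],\qquad g_m^*=\max_{j\le m}|g_j|.$$
This equals $\operatorname{pen}(m)$ when (3.3) holds with $c_K=1$.

**3.2 Theorem.** *Let Assumptions 2.1 hold, let $C_1\le\bar C_1$ and $C_2\le\bar C_2$, and let $\mathbb E e^{\eta|X_1|}<\infty$ for some $\eta>0$. Let $\rho>0$, $\kappa>0$, $\delta\ge0$ and $m_n\in\mathbb N$ be arbitrary.*

*(i) If (M) holds, in particular if $K$ satisfies (3.3), then for $n\ge n_0$,*
$$\mathbb E|\theta-\hat\theta_{\hat m}|^2\le C\min_{m\in\mathcal M}\Big\{|\theta-\theta_{m_n}|^2+\max_{k\in\mathcal M,\,k\ge m}|\theta_k-\theta_m|^2+\operatorname{pen}(m)\Big\}+\frac cn.\tag{3.4}$$

*(ii) For every kernel, (3.4) holds with $\operatorname{pen}^*$ in place of $\operatorname{pen}$.*

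*The constant $C$ depends only on $\kappa$ and, in (i), on $A$. The index $n_0$ depends only on $\rho,\eta,c_0$. The constant $c$ depends only on $\rho,\kappa,\eta,c_0,\bar C_2,G$ and $\mathbb Ee^{\eta|X_1|}$.*

The risk is finite for each of the finitely many $n<n_0$. Part (i) thus gives the conclusion of [10, Theorem 3.3], with its remainder $O(n^{-1})$. The next result shows that (M) cannot simply be deleted from part (i).

**3.3 Proposition.** *There are a Gamma process, a function $f\in L^1\cap L^\infty$ and a kernel with $\mathcal FK\in C_c^\infty(\mathbb R)$ with the following property. Take $m_n=n$, $\bar C_1=C_1$, $\bar C_2=C_2$ and any $\rho,\kappa>0$, $\delta\ge0$. Along a subsequence, the left side of (3.4) is at least a positive multiple of $n^{-3/4}$, whereas the minimum on the right is at most $n^{-7/8+o(1)}$.*

## 4 Proofs

In Sections 4.1–4.4, $c$ denotes constants with the dependence stated in Theorem 3.2. Its value may change from line to line.

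### 4.1 Preliminaries

Hoeffding's inequality [7] states that the mean of $n$ independent variables with values in $[-1,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/2}$. Applied to real and imaginary parts, it gives
$$\mathbb P\big(|\hat\varphi_n(u)-\varphi(u)|>t\big)\le4e^{-nt^2/4}.\tag{4.1}$$

We also need a standard bound of Bernstein type.

**4.1 Lemma.** *Let $Y_1,\dots,Y_n$ be i.i.d. complex variables with $|Y_1|\le a\sqrt n$ and $\mathbb E|Y_1|^2\le a^2$, where $a>0$. Then $S=n^{-1/2}\sum_j(Y_j-\mathbb EY_j)$ satisfies*
$$\mathbb E(|S|-4ay)_+^2\le96\,a^2e^{-y},\qquad y\ge0 .$$

*Proof.* Let $\xi_j$ be the real part of $(Y_j-\mathbb EY_j)/(2a\sqrt n)$. Then $|\xi_j|\le1$, so $\mathbb Ee^{\pm\xi_j}\le1+\mathbb E\xi_j^2\le e^{1/(4n)}$. Hence $\mathbb Ee^{\pm\operatorname{Re}S/(2a)}\le e^{1/4}$, and the same holds for $\operatorname{Im}S$. It follows that $\mathbb Ee^{|S|/(4a)}\le4e^{1/4}<6$. Now apply $z_+^2\le e^z$ to $z=|S|/(4a)-y$. ∎

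Finally, every bounded integrable $h$ satisfies
$$\Big(\int|h\Psi'|\Big)^2\le\frac{V(h)^2}{c_0},\qquad \mathbb E|X_1\,\mathcal Fh(X_1)|^2\le\frac{V(h)^2}{c_0}.\tag{4.2}$$
The first bound is Hölder's inequality. For the second, Fubini's theorem and the Cauchy–Schwarz inequality give
$$\mathbb E|X_1\mathcal Fh(X_1)|^2=-\iint h(u)\overline{h(v)}\,\varphi''(u-v)\,du\,dv\le\|\varphi''\|_1\|h\|_2^2\wedge\|\varphi''\|_\infty\|h\|_1^2,$$
and $|\varphi''|\le|\Psi''|+|\Psi'|^2$.

### 4.2 Auxiliary results

The first lemma replaces all uniform deviation bounds.

**4.2 Lemma.** *The set $B$ in (3.2) satisfies $\mathbb P(u\in B)\le4n^{-4}(e+|u|)^{-4}$ for every $u$, and $\mathbb E|B|^2\le3n^{-4}$.*

*Proof.* By (4.1), $\mathbb P(u\in B)\le4\exp(-9\log n\,\log(e+|u|))$. Both logarithms are at least one, so their product is at least half their sum. This proves the first claim. Consequently,
$$\mathbb E|B|^2=\iint\mathbb P(u\in B,\,v\in B)\,du\,dv\le\Big(\int\mathbb P(u\in B)^{1/2}du\Big)^2\le\Big(\frac4{en^2}\Big)^2.\qquad∎$$

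**4.3 Lemma.** *Let $g$ and $\bar g$ be bounded and integrable, and let $1\le d\le\bar d$.*

*(a) If $|g|\le q|\bar g|$ for some $q\ge1$, then $\tilde H^2[g,d]\le2^{12}q^4\tilde H^2[\bar g,\bar d]$.*

*(b) We have $\mathbb E\tilde H^2[g,d]\le C_\kappa H^2[g,d]$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* The quantity $\lambda^2s^2$ is nondecreasing in $\sigma$, $x$ and $d$. Suppose that $\sigma$ and $x$ are multiplied by $q\ge1$. Then each of $L$ and $\ell+\log L$ grows by a factor of at most $1+4\log q\le8\sqrt q$. Thus $\lambda^2s^2$ grows by a factor of at most $2^{12}q^4$. This proves (a).

For (b) we may assume $0<x<\infty$, so that also $0<\sigma<\infty$. Put $R=|\varphi/\check\varphi_n|$. By (2.1), $R\le1+6/\kappa$ outside $B$, and $R\le\sqrt n/\kappa$ everywhere. Lemma 4.2 yields
$$\sup_u\mathbb ER(u)^4\le(1+6/\kappa)^4+4\kappa^{-4}=:M .$$
The ratio $\tilde x/x$ is the average of $R$ under a deterministic probability measure. Depending on which entry of the minimum defines $\sigma$, the ratio $\tilde\sigma/\sigma$ is bounded by this average or by the square root of a deterministic average of $R^2$. By Jensen's inequality, $q=\max(1,\tilde\sigma/\sigma,\tilde x/x)$ satisfies $\mathbb Eq^4\le1+2M$. The first paragraph gives $\tilde H^2[g,d]\le2^{12}q^4H^2[g,d]$, and (b) follows. ∎

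### 4.3 The deviation bound

For $0\le m<k$, put
$$D_{m,k}=(\hat\theta_k-\hat\theta_m)-(\theta_k-\theta_m),\qquad U_m=\sup_{k>m}\Big(|D_{m,k}|^2-\tfrac14\tilde H^2(m,k)\Big)_+ .$$

**4.4 Proposition.** *Under the assumptions of Theorem 3.2, for any kernel, $\mathbb EU_m\le c/n$ for all $m\ge0$ and $n\ge n_0$.*

*Proof.* Let $r=\sqrt{\rho/32}$, and choose $n_0\ge3$ with
$$\log n_0\ge\frac{16}{\eta r}\vee\frac{32}{c_0r^2}.$$
Fix $k>m$, and write $d=k-m$ and $h=(g_k-g_m)/\check\varphi_n$. The symbols $\tilde s,\tilde x,\tilde L,\tilde\ell,\tilde\lambda$ refer to this pair. We may assume $\tilde s>0$, since otherwise $D_{m,k}=0$. As $\varphi'=\Psi'\varphi$, we have $i\sqrt n\,D_{m,k}=S_k+T_k$, where
$$S_k=\sqrt n\int h\,(\widehat{\varphi'_n}-\varphi'),\qquad T_k=\sqrt n\int h\,\Psi'\,(\varphi-\check\varphi_n).$$

*The denominator.* Outside $B$, (2.1) gives $|\varphi-\check\varphi_n|\le(6+2\kappa)\varepsilon$. On $B$, the integrand of $T_k$ has modulus at most $2G\|\Psi'\|_\infty(1+\sqrt n/\kappa)$. Applying (4.2) to $h/w$, we obtain
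$$|T_k|\le c_1\tilde s+cn|B|,\qquad c_1=(6+2\kappa)c_0^{-1/2}.$$
If $\tilde s\ge e^{c_1/r}$, then $r\tilde\lambda\ge r\tilde\ell\ge c_1$. Otherwise $c_1\tilde s\le c_1e^{c_1/r}$. In both cases,
$$|T_k|\le r\tilde\lambda\tilde s+c(1+n|B|).\tag{4.3}$$

*The numerator.* Let $\mathbb E'$ denote expectation given $Z_1,\dots,Z_n$. Under this conditioning, $h$ and all quantities with a tilde are fixed, and
$$S_k=n^{-1/2}\sum_{j=n+1}^{2n}(Y_j-\mathbb E'Y_j),\qquad Y_j=iZ_j\,\mathcal Fh(Z_j).$$
Since $w\le1$, Definition 3.1 and (4.2) give
$$|Y_j|\le|Z_j|\,\frac{\sqrt n\,\tilde x}{\log n},\qquad\mathbb E'|Y_j|^2\le\frac{\tilde s^2}{2c_0\log n}.\tag{4.4}$$
Write $S_k=S'+S''$, where $S'$ and $S''$ are the centred sums formed from $Y_j\mathbf 1\{|Z_j|\le2\tilde L/\eta\}$ and $Y_j\mathbf 1\{|Z_j|>2\tilde L/\eta\}$. By the definition of $\tilde L$,
$$\mathbb E'|S''|^2\le n\tilde x^2e^{-\tilde L}\,\mathbb E\big[X_1^2e^{\eta|X_1|/2}\big]\le c\,d^{-2}.$$
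By (4.4) and the choice of $n_0$, Lemma 4.1 applies to $S'$ with $a=r\tilde L\tilde s/8$. For $y=2(\tilde\ell+\log\tilde L)$ it gives
$$\mathbb E'(|S'|-r\tilde\lambda\tilde s)_+^2\le\tfrac32r^2\tilde s^2e^{-2\tilde\ell}\le\tfrac32r^2d^{-2}.$$
Hence $W_k=(|S_k|-r\tilde\lambda\tilde s)_+$ satisfies
$$\mathbb EW_k^2\le c\,(k-m)^{-2}.\tag{4.5}$$

*Conclusion.* By (4.3),
$$\sqrt n\,|D_{m,k}|\le2r\tilde\lambda\tilde s+W_k+c(1+n|B|).$$
Square this and use $2(2r\tilde\lambda\tilde s)^2=n\tilde H^2(m,k)/4$. It follows that
$$nU_m\le c\Big(1+n^2|B|^2+\sum_{k>m}W_k^2\Big).$$
The right side has bounded expectation by Lemma 4.2 and (4.5). ∎

### 4.4 Proof of the main result

*Proof of Theorem 3.2.* Fix $m\in\mathcal M$, and put
$$b_m=\max_{k\in\mathcal M,\,k\ge m}|\theta_k-\theta_m|^2,\qquad P_m=\max_{0\le j<m}\tilde H^2(j,m),\qquad m'=m\vee\hat m .$$
Since $|\hat\theta_k-\hat\theta_m|^2\le2|D_{m,k}|^2+2b_m$ for $m<k\le m_n$, we have
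$$\Gamma(m)\le2U_m+2b_m+P_m .$$
Both summands in (3.1) are nonnegative, and $\Gamma(\hat m)\le\Gamma(m)$. Therefore
$$|\hat\theta_{\hat m}-\hat\theta_{m'}|^2\le\Gamma(m)+P_m,\qquad|\hat\theta_{m'}-\theta_{m'}|^2\le U_0+\widetilde{\operatorname{pen}}(m')\le U_0+\Gamma(m).$$
The first bound is trivial if $\hat m\ge m$. Otherwise it follows by taking $k=m$ in $\Gamma(\hat m)$. Moreover, $|\theta_{m'}-\theta_{m_n}|^2\le4b_m$. Passing from $\hat\theta_{\hat m}$ to $\theta$ through $\hat\theta_{m'}$, $\theta_{m'}$ and $\theta_{m_n}$, we find
$$|\theta-\hat\theta_{\hat m}|^2\le4\big\{|\theta-\theta_{m_n}|^2+8b_m+3P_m+U_0+4U_m\big\}.\tag{4.6}$$
By Proposition 4.4, it remains to bound $\mathbb EP_m$.

Under (M), Lemma 4.3(b) gives $\mathbb EP_m\le AC_\kappa\operatorname{pen}(m)$. Under (3.3), we have $|g_m-g_j|\le(1+c_K)|g_m|$ for $j<m$, so Lemma 4.3(a) gives (M) with $A=2^{12}(1+c_K)^4$. This proves (i).

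For any kernel, $|g_m-g_j|\le2g_m^*$. The two parts of Lemma 4.3 give $\mathbb EP_m\le2^{16}C_\kappa\operatorname{pen}^*(m)$, which proves (ii). ∎

### 4.5 Untruncated weights

The weight printed in [10] is $\lambda_\circ=L_\circ\log(L_\circ s^2d^2)$, with $L_\circ=\log(nx^2d^2)$. It is defined when $L_\circ>0$, and we extend it by zero otherwise. We check that the bounds of Theorem 3.2 remain true with $\lambda_\circ$ in place of $\lambda$, if $n_0$ may also depend on $f,K,\bar C_1,\bar C_2$.

Since $s^2\le(1+2\bar C_2)nx^2$, the two weights agree unless $s^2d^2\le e(1+2\bar C_2)$. For a pair with $\tilde s^2d^2\le e(1+2\bar C_2)$, we have $c_1\tilde s\le c$, and (4.4) gives $\mathbb E'|S_k|^2\le cd^{-2}$. Such a pair needs no correction term. Hence Proposition 4.4 and (4.6) remain valid.

Next, $\lambda_\circ^2s^2\le\lambda^2s^2+\log n$. To see this, let $L_\circ>0$ and $z=L_\circ s^2d^2$. If $z>1$, then $0<\lambda_\circ\le\lambda$. If $z\le1$, then $L_\circ\le1$ or $sd\le1$, and in either case $L_\circ\le\log n$. Thus $\lambda_\circ^2s^2\le L_\circ z\log^2z\le\log n$.

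The bounds on $\mathbb EP_m$ therefore increase by at most a multiple of $\rho n^{-1}\log n$. No increase occurs if $g_m$ (in part (ii), $g_m^*$) vanishes almost everywhere, since then $P_m=0$. Finally, $g_m\to\mathcal Ff(-\,\cdot)/(2\pi)$ pointwise. By Fatou's lemma, the nonzero values of $V(g_m)$ and $V(g_m^*)$ are bounded away from zero. Every nonzero penalty thus has $\sigma^2$ at least a fixed multiple of $\log n$. For large $n$, it is the same for both weights and is at least $\rho n^{-1}\log n$, so it absorbs the increase.

### 4.6 Proof of Proposition 3.3

Here $\lesssim$ and $\gtrsim$ denote inequalities up to constants independent of $N$ and $k$.

*Construction.* Let $\varphi(u)=(1-iu)^{-3}$. Then $\mathcal F\mu(u)=3/(1-iu)$, $C_1$ is finite, and $\mathbb Ee^{|X_1|/2}<\infty$. Choose an even $\mathcal FK\in C_c^\infty(\mathbb R)$ with values in $[-1,1]$ such that
$$\mathcal FK=1\text{ on }[0,1],\quad\mathcal FK\ge0\text{ on }[1,\tfrac32],\quad\mathcal FK=0\text{ on }[\tfrac32,5],\quad\mathcal FK=-1\text{ on }[6,7].$$
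Let $\chi\ge0$ be smooth, nonzero and supported in $[0,1]$. Let $N$ run through the sequence $N_1=4$, $N_{j+1}=2^{N_j}$, and set
$$p_N(u)=N^{-4}\chi(|u|/N-2)+N^{-2}\chi\big(N^2(|u|-6N)\big),\qquad p=\sum_Np_N .$$
We call the two summands of $p_N$ the wide and the narrow bump. By scaling, the inverse Fourier transform of $(1-iu)p_N(u)$ is $O(1/N)$ in both $L^1$ and $L^\infty$. Hence $\mathcal Ff(-u)=(1-iu)p(u)$ defines a real continuous $f\in L^1\cap L^\infty$ with $\mathcal Ff\in L^1$, and
$$\theta-\theta_k=\frac3{2\pi}\int p(u)\big(1-\mathcal FK(u/k)\big)\,du.\tag{4.7}$$

Take $N$ large and $n=N^8$. On the two bumps of $p_N$, the orders of magnitude are as follows.

| | $\sqrt n\int p$ | $L^1$ norm of $\mathcal Ff(-\,\cdot)/\varphi$ | $L^2$ norm of $\mathcal Ff(-\,\cdot)/\varphi$ |
|---|---|---|---|
| wide | $N$ | $N$ | $N^{1/2}$ |
| narrow | $1$ | $1$ | $N$ |

Later bumps do not enter any $g_k$ with $k\le n$, and they contribute $o(n^{-1/2})$ to (4.7). Earlier bumps lie in $\{|u|\le7\log_2N\}$. They contribute at most $N^{o(1)}$ to the norms, and nothing to (4.7) when $k\ge N$. The weights $1/w$ and $\lambda$ cost at most a factor $N^{o(1)}$ in the upper bounds below.

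*The oracle.* For $k\ge3N$, (4.7) is $O(n^{-1/2})$. Moreover, $g_{3N}$ vanishes on the narrow bump. The $L^2$ entry of $V$ then gives $\operatorname{pen}(3N)\le N^{1+o(1)}/n$. So the minimum in (3.4) is at most $n^{-7/8+o(1)}$.

*A likely event.* The function $\zeta=\hat\varphi_n-\varphi$ vanishes at zero. Hence
$$\mathbb E\sup_{|u|\le7N}|\zeta(u)|^2\le2\int_{-7N}^{7N}\mathbb E|\zeta\zeta'|\lesssim N/n=N^{-7}.$$
On this interval, $|\varphi|\gtrsim N^{-3}$ and $\kappa\varepsilon\le N^{-4+o(1)}$. By Markov's inequality and Proposition 4.4, with probability tending to one,
$$\tfrac12\le|\check\varphi_n/\varphi|\le2\ \text{ on }[-7N,7N],\qquad U_0+U_N\le n^{-1}\log n .$$
We work on this event.

*The selected index.* Let $\alpha_k\in[-1,1]$ be the average of $\mathcal FK(\cdot/k)$, weighted by the wide bump. Since $g_N$ vanishes on that bump, the $L^1$ entry of $V$ gives $\widetilde{\operatorname{pen}}(N)\le N^{o(1)}/n$. For the same reason,
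$$|\theta_k-\theta_N|\lesssim(N|\alpha_k|+1)/\sqrt n,\qquad N<k\le n .$$
If $\alpha_k\ne0$ for such a $k$, then $k>4N/3$. In that case $\mathcal FK(u/k)-\mathcal FK(u/N)\ge1$ on the narrow bump. Thus $(g_k-g_N)/\check\varphi_n$ has $L^2$ norm $\gtrsim N$ from the narrow bump, and $L^1$ norm $\gtrsim N|\alpha_k|$ from the wide bump. Consequently,
$$\tilde H^2(N,k)\gtrsim n^{-1}N^2\alpha_k^2\log n .$$
For large $N$, this implies $2|\theta_k-\theta_N|^2\le\frac12\tilde H^2(N,k)+O(1/n)$, uniformly in $N<k\le n$. It follows that
$$\widetilde{\operatorname{pen}}(\hat m)\le\Gamma(N)\le2U_N+O(1/n)+\widetilde{\operatorname{pen}}(N)\le N^{o(1)}/n .$$

On the other hand, the wide bump and the Cauchy–Schwarz inequality give $\widetilde{\operatorname{pen}}(k)\gtrsim N\alpha_k^2/n$ for every $k\le n$. Hence $\alpha_{\hat m}\le1/2$ for large $N$. The integrand in (4.7) is nonnegative, so $\theta-\theta_{\hat m}\gtrsim N/\sqrt n$. At the same time,
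$$|\hat\theta_{\hat m}-\theta_{\hat m}|^2\le U_0+\widetilde{\operatorname{pen}}(\hat m)\le N^{o(1)}/n .$$
We conclude that $\mathbb E|\theta-\hat\theta_{\hat m}|^2\gtrsim N^2/n=n^{-3/4}$. ∎

## References

[1] S. Ammous, J. Dedecker and C. Duval. Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

[2] C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15 (2009). arXiv:0902.1443.

[3] F. Comte and V. Genon-Catalot. Nonparametric adaptive estimation for pure jump Lévy processes. *Ann. Inst. H. Poincaré Probab. Statist.* 46 (2010), 595–617.

[4] F. Comte and C. Lacour. Data-driven density estimation in the presence of additive noise with unknown distribution. *J. R. Stat. Soc. Ser. B* 73 (2011), 601–627.

[5] C. Duval and J. Kappus. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

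[6] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39 (2011), 1608–1632.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[8] J. Johannes and R. Schenk. Adaptive estimation of linear functionals in functional linear models. arXiv:1112.2855.

[9] J. Johannes and M. Siebel. Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

[10] J. Kappus. Nonparametric adaptive estimation of linear functionals for low frequency observed Lévy processes. SFB 649 Discussion Paper, Humboldt-Universität zu Berlin, 2012.

[11] J. Kappus. Adaptive nonparametric estimation for Lévy processes observed at low frequency. *Stochastic Process. Appl.* 124 (2014). Numbering as in arXiv:1308.6394.

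[12] J. Kappus and G. Mabon. Adaptive density estimation in deconvolution problems with unknown error distribution. *Electron. J. Stat.* 8 (2014), 2879–2904.

[13] B. Laurent, C. Ludeña and C. Prieur. Adaptive estimation of linear functionals by model selection. *Electron. J. Stat.* 2 (2008). arXiv:0710.1688.

[14] M. H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* 7 (1997), 307–330.

[15] M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15 (2009), 223–248.
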